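# On the Distance between Eigenvalues and Degrees in Power-Law Partial Correlation Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the power-law partial correlation network model of Barigozzi, Brownlees and Lugosi, whose inverse covariance matrix is an affine function of the Laplacian of a sparse Chung–Lu graph on $n$ vertices. The tail parameter is any $\beta>2$ and the maximum weight is $n^\alpha$, with $0<\alpha<\min\{1/2,1/(\beta-1)\}$. We show that, with high probability, every Laplacian eigenvalue is within an additive constant of the degree of the same rank. We then identify the error among the $k$ largest eigenvalues, where $k=n^{\kappa+o(1)}=o(n)$ and $\kappa>0$. If $\kappa$ is below an explicit threshold, they all equal degree plus one up to $o(1)$, and above the threshold this fails. Outside a null set of parameters, the largest errors in the two directions converge in probability. The limits are given by the extreme adjacency eigenvalues of an explicit finite family of graphs.

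**Keywords:** Partial Correlation Networks, Random Graphs, Power-Law, Laplacian Spectrum

**JEL:** C39, C55

## 1 Introduction

A few highly connected units can make a large system nearly collinear even when its dependence network is sparse. Collinearity is measured by the largest eigenvalues of the inverse covariance matrix, so it is natural to ask how precisely these eigenvalues reflect the connections of the individual units.

Barigozzi, Brownlees, and Lugosi (2017) posed this question in a Gaussian model built on the Laplacian of a power-law random graph, with tail parameter $\beta\in(2,3)$ and maximum weight $n^\alpha$, $\alpha<1/2$. Their Theorem 1 says that the $i$-th Laplacian eigenvalue is $w_i(1+O(n^{-\delta}))$ for $i\le n^{\min(\alpha,1-\alpha(\beta-1))-\epsilon}$, where the weight $w_i$ is essentially the $i$-th expected degree. The absolute error allowed by this statement grows like a power of $n$. Moreover, all weights in that range are $(1+o(1))n^\alpha$, so the range ends before the weights start to decay.

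Our aim is to cover the whole spectrum and to find the true size of the error. Throughout, $\beta>2$ and $0<\alpha<\min\{1/2,1/(\beta-1)\}$.

Our first result is that, with high probability, the $i$-th Laplacian eigenvalue and the $i$-th largest degree differ by $O(1)$ simultaneously for all $i=1,\dots,n$. The second shows that this order is optimal and determines the constants for the top $k=n^{\kappa+o(1)}=o(n)$ eigenvalues, $\kappa>0$. Below an explicit exponent $\kappa^*$, each eigenvalue is degree plus one up to $o(1)$. Above $\kappa^*$, small connected groups of vertices of equal degree appear and displace the eigenvalues. We determine which groups occur and deduce, outside a null set of parameters, the limits of the largest upward and downward displacements.

Several lines of work are related. Mihail and Papadimitriou (2002) and Chung, Lu, and Vu (2003) analyze the largest adjacency eigenvalues of power-law graphs. Combined with Weyl's inequality, such results compare Laplacian eigenvalues with degrees, but the resulting error bound is at least the square root of the maximum degree. The deterministic bound of Brouwer and Haemers (2008) is one-sided and loses $i-2$ at rank $i$. Buc-d'Alché and Knowles (2026) approximate the large adjacency eigenvalues by square roots of degrees, with error $O(\sqrt{\log n/\log\log n})$, under a second moment condition that excludes $\beta<3$ here. Campbell, Luh, and O'Rourke (2026) treat a fixed number of extreme eigenvalues of Laplacians of Wigner matrices.

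In the physics literature, Kim and Motter (2007) approximate the top eigenvalue by the maximum degree plus one, and Zhan, Chen, and Yeung (2010) document the closeness of the eigenvalue and degree sequences. Hata and Nakao (2017) explain this closeness by treating the adjacency matrix as a perturbation of the degree matrix. Our proof makes that perturbative picture rigorous in the present model. We borrow the term *resonant* from Alt, Ducatez, and Knowles (2021). Our counts of subgraphs with prescribed degrees are in the spirit of van der Hofstad, van Leeuwaarden, and Stegehuis (2021).

Section 2 contains the model, the theorems and their proofs. Section 3 evaluates the limiting constants and Section 4 concludes. Estimates on the degree sequence are collected in the Appendix.

## 2 Framework

### 2.1 Partial Correlation Network Model

Let $\mathcal N$ be a simple graph on $\{1,\dots,n\}$ with adjacency matrix $\mathbf A$, degrees $D_x$, diagonal degree matrix $\mathbf D$ and Laplacian $\mathbf L=\mathbf D-\mathbf A$. The ordered degrees are $D_{(1)}\ge\dots\ge D_{(n)}$. The eigenvalues of a symmetric matrix $\mathbf M$ are $\lambda_1^{\mathbf M}\ge\lambda_2^{\mathbf M}\ge\cdots$. The next two definitions are those of Barigozzi, Brownlees, and Lugosi (2017).

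**Definition 1.** (PARTIAL CORRELATION NETWORK MODEL) *Given $\mathcal N$, $\sigma^2>0$ and $\phi>0$, the model is the centered Gaussian distribution with concentration (inverse covariance) matrix $\mathbf K=(\mathbf I+\phi\mathbf L)/\sigma^2$.*

In particular,
$$\lambda_i^{\mathbf K}=(1+\phi\lambda_i^{\mathbf L})/\sigma^2 .\tag{1}$$

### 2.2 Partial Correlation Network Model and Random Graphs

The network is drawn from the model of Chung and Lu (2006).

**Definition 2.** (POWER-LAW PARTIAL CORRELATION NETWORK) *Let $\overline w>0$, $w_M=n^\alpha$, $c_0=\overline w(\beta-2)/(\beta-1)$, $i_0=n(c_0/w_M)^{\beta-1}$ and*
$$w_x=c_0\Big(\frac{x+i_0-1}{n}\Big)^{-1/(\beta-1)},\qquad W=\sum_{x=1}^n w_x .$$
*The power-law partial correlation network is the model of Definition 1 in which each pair $\{x,y\}$ is an edge of $\mathcal N$ independently with probability $w_xw_y/W$.*

All parameters are fixed as $n\to\infty$, and we assume
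$$\beta>2,\qquad 0<\alpha<\min\{1/2,\;1/(\beta-1)\}.\tag{2}$$
Then $w_1=w_M$, $W\asymp n$ and $\mathbb ED_x=w_x-o(1)$. All edge probabilities are $O(n^{2\alpha-1})$.

**Theorem 1.** *Consider the power-law partial correlation network under (2).*

*(i) For every $\tau>0$ there is $C=C(\alpha,\beta,\overline w,\tau)$ such that, for large $n$, with probability at least $1-n^{-\tau}$,*
$$\Big|\lambda_i^{\mathbf K}-\frac{1+\phi D_{(i)}}{\sigma^2}\Big|\le\frac{C\phi}{\sigma^2}\qquad\text{for all } i=1,\dots,n.$$

*(ii) For every $\epsilon\in(0,1)$ there is $\delta>0$ such that, for large $n$, with probability at least $1-\exp(-n^\delta)$,*
$$\lambda_i^{\mathbf K}=\frac{1+\phi w_i(1+O(n^{-\delta}))}{\sigma^2}\qquad\text{for all } i\le n^{1-\epsilon}.$$

Part (i) is the main statement. Part (ii) is much easier, and is included because it contains the earlier theorem in its original form.

To describe the bounded error, put
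$$\Delta_i=\lambda_i^{\mathbf L}-D_{(i)}-1,\qquad\text{so that}\qquad \lambda_i^{\mathbf K}=\frac{1+\phi(D_{(i)}+1+\Delta_i)}{\sigma^2}.$$
For $r\in[0,1]$ and a graph $F$ with $v$ vertices and $e$ edges, define
$$a(r)=\min\Big\{\alpha,\frac{1-r}{\beta-1}\Big\},\qquad \theta(r)=\min\Big\{1-\beta a(r),\;r-\frac{a(r)}2\Big\},$$
$$\Psi_F(r)=r+(v-1)\theta(r)-e\,(1-2a(r)).$$
Informally, near rank $n^r$ the degrees are of order $n^{a(r)}$, each degree value is taken $n^{\theta(r)}$ times on average, and there are $n^{\Psi_F(r)}$ copies of $F$ on vertices of equal degree.

These functions are continuous and piecewise linear. The function $\theta$ is nondecreasing, with $\theta(0)<0<\theta(1)$. For the single edge $F_0$, the function $\Psi_{F_0}$ is strictly increasing and its zero is
$$\kappa^*=\max\Big\{\frac{2-3\alpha}{4},\;(\beta-2)\min\Big(\alpha,\frac1{2\beta-3}\Big)\Big\}\in(0,1/2).$$

**Definition 3.** (RESONANT FAMILIES) *For $\kappa\in(0,1]$, the family $\mathcal F(\kappa)$ consists of*

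- *the single edge $F_0$, provided that $\kappa>\kappa^*$;*
- *every connected graph $F$ with at least two edges such that $\theta(r)<0<\Psi_F(r)$ for some $r\in[0,\kappa]$.*

*The family $\overline{\mathcal F}(\kappa)$ is defined by making these three strict inequalities weak. For a family of graphs, $\rho^-$ is the largest adjacency eigenvalue among its members and $\rho^+$ is minus the smallest. Both are zero for the empty family.*

Members of $\overline{\mathcal F}(\kappa)$ have at most $1/(1-2\alpha)$ edges, so both families are finite.

**Theorem 2.** *Consider the power-law partial correlation network under (2). Let $k=o(n)$ and $\log k/\log n\to\kappa\in(0,1]$. For each choice of sign and every $\epsilon>0$, with probability tending to one,*
$$\rho^{\pm}\big(\mathcal F(\kappa)\big)-\epsilon\;\le\;\max_{i\le k}\,(\pm\Delta_i)\;\le\;\rho^{\pm}\big(\overline{\mathcal F}(\kappa)\big)+\epsilon .$$
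*In particular, if $\kappa<\kappa^*$ then $\max_{i\le k}|\Delta_i|\to0$ in probability. If $\kappa>\kappa^*$ then both maxima exceed $1-\epsilon$ with probability tending to one.*

We make three comments. First, the two bounds usually coincide. If $\alpha\beta\ne1$, then $\theta$ has a single zero. The families can then differ only if $\kappa=\kappa^*$ or if some $\Psi_F$ has maximum exactly zero on $\{r\le\kappa:\theta(r)\le0\}$. Such a maximum is attained at an endpoint or a breakpoint, so this forces one of countably many nontrivial polynomial equations in $(\alpha,\beta,\kappa)$. Outside a Lebesgue null set, the maxima therefore converge in probability.

Second, the constant in Theorem 1(i) cannot be replaced by $o(1)$, even after a common shift of all the degrees.

Third, for $\kappa<\kappa^*$ the $k$ largest degrees are recovered exactly, with probability tending to one, by rounding $(\sigma^2\lambda_i^{\mathbf K}-1)/\phi-1$.

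The proofs examine the spectrum near one integer $d$ at a time. Call a vertex resonant if its degree is close to $d$. After discarding a very small exceptional set, we eliminate all other vertices by a Schur complement. A resonant vertex has about $d$ neighbors and a typical neighbor contributes about $1/d$, which produces the shift by one. What remains is the adjacency matrix of the resonant vertices. If few vertices have degree $d$, this matrix determines the displacements. If many do, its rank is too small to move an ordered eigenvalue by more than one unit.

### 2.3 Proof of Theorem 1

By (1) it suffices to study $\mathbf L$. The letters $c,C$ denote positive constants independent of $n$ and $d$. An event has *high probability* if its probability tends to one, and *overwhelming probability* if it is $1-O(n^{-\tau})$ for every $\tau$.

Let $N_{\mathbf M}(t)$ be the number of eigenvalues of $\mathbf M$ larger than $t$, and let $n_d$ be the number of vertices of degree $d$. Set
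$$\gamma=\min\{\beta-2,1/2\},\qquad\epsilon_0=\min\{\alpha/2,1/(4\beta)\}.$$
By Proposition 1, all degrees are at most $2w_M\le\sqrt n$ with overwhelming probability.

Fix $\eta\in(0,\gamma/4]$ and a large integer $d_*$ depending on $\eta$. For an integer $d\in[d_*,\sqrt n]$ put
$$s=d^\eta,\qquad\xi=s^{-1/3},\qquad R=\{x:|D_x-d|\le s\}.$$
Let $\mathcal N_d$ consist of the edges with both ends in $R$. Write $e_d$ for their number and $\mathbf A_d$ for the $n\times n$ adjacency matrix of $\mathcal N_d$, and define
$$\mathbf H_d=\mathbf D+\mathbf I-\mathbf A_d .$$
In Steps 1 and 2 we construct a random set of vertices $X_d$ such that
$$\mathbb E|X_d|\le C_\tau\, n\,d^{-\tau}\qquad\text{for every }\tau>0,\tag{3}$$
and such that, whenever $|t-d|\le\sqrt s$,
$$N_{\mathbf H_d}(t+\xi)-|X_d|\le N_{\mathbf L}(t)\le N_{\mathbf H_d}(t-\xi)+|X_d| .\tag{4}$$

**Step 1: the exceptional set.** Let $\chi=s^{-3/4}$ and
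$$g_x=\frac1{\max\{|D_x-d|,s\}},\quad b_x=\frac{g_xD_x}{d},\quad f_x=\max\Big\{1,\frac{D_x}{d}\Big\},\quad U_x=\sum_{y\sim x}b_y .$$
Let $D_x^R$ be the number of neighbors of $x$ in $R$. Then
$$b_x\le 2/s,\qquad g_xf_x\le 1/d+b_x,\qquad D_x^R\le 2sU_x .\tag{5}$$
The first bound follows by separating $D_x\le2d$ from $D_x>2d$. The second follows from $g_x(d-D_x)\le1$. The third holds because $b_y\ge1/(2s)$ on $R$.

For $x\in R$, let $Z_x$ count the neighbors $y$ of $x$ with $D_y\le d/2$ and $D_y^R\ge2$. Define
$$X'=\{x:U_x>\chi f_x\},\qquad X_d=X'\cup\{x\in R:\ x\text{ has a neighbor in }X'\text{, or }Z_x>\chi d\}.$$
Vertices of $X'$ are not isolated, so $|X_d|\le2\sum_{x\in X'}D_x+\#\{x\in R:Z_x>\chi d\}$.

Fix an integer $q\ge1$ and expand $U_x^q$. By (5), a term involving $m$ distinct neighbors is at most $(2/s)^{q-m}$ times the product of their values $b_y$. Applying (A-3) to stars with $m$ leaves gives
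$$\mathbb E\sum_xD_x\Big(\frac{U_x}{f_x}\Big)^q\le C_q\,n\sum_{m=1}^q s^{m-q}\sum_{j\ge1}\frac{j^{m-1-\gamma}}{\max\{1,j/d\}^q}\Bigg(\sum_{j'\ge1}\frac{(j')^{-\gamma}}{d\max\{|j'-d|,s\}}\Bigg)^m .$$
The sum over $j$ is at most $Cd^m$. The sum over $j'$ is at most $Cd^{-1-\gamma}\log d\le C/(ds)$. The right-hand side is thus at most $C_qns^{-q}$, and
$$\mathbb E\sum_{x\in X'}D_x\le C_q\,n(s\chi)^{-q}=C_q\,ns^{-q/4}.$$

Next take $x\in R$ and $q$ distinct vertices counted by $Z_x$. For each of them choose a neighbor in $R\setminus\{x\}$, and suppose that $m\le q$ distinct neighbors are chosen. The $q$ vertices lie outside $R$, so we obtain a graph with $1+q+m$ vertices and $2q$ edges. Sum (A-3) over the permitted degrees. Each of the $q$ middle vertices contributes at most $Cd^{1-\gamma}$. A vertex of $R$ that meets $\delta$ of the edges contributes at most $Csd^{\delta-2-\gamma}\le Cd^{\delta-2}$. Since $d^2\le n$,
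$$\mathbb E\sum_{x\in R}\binom{Z_x}{q}\le C_q\sum_{m=1}^qn^{1+m-q}\,d^{q(1-\gamma)}\,d^{2q-2m-2}\le C_q\,n\,d^{q(1-\gamma)}.$$
The expected number of $x\in R$ with $Z_x>\chi d$ is therefore at most $C_qn(d^{-\gamma}/\chi)^q\le C_qns^{-q}$. (When $\chi d<2q$ this is trivial after enlarging $C_q$.) As $q$ is arbitrary, (3) follows.

**Step 2: eliminating the nonresonant vertices.** This step is deterministic. Let $P=R\setminus X_d$ and let $Q$ be the complement of $R\cup X_d$. Define diagonal matrices on $Q$ by $\mathbf G=\operatorname{diag}(g_y)$ and $\mathbf J=\operatorname{diag}(\operatorname{sign}(d-D_y))$. Then
$$\mathbf G^{1/2}(t\mathbf I-\mathbf L)_{QQ}\mathbf G^{1/2}=\mathbf J+\mathbf E,\qquad\mathbf E=(t-d)\mathbf G+\mathbf G^{1/2}\mathbf A_{QQ}\mathbf G^{1/2}.$$
Since $Q\cap X'=\emptyset$, (5) gives, for $x\in Q$,
$$\sum_{y\sim x,\,y\in Q}g_y\sum_{z\sim y}g_zf_z\le\sum_{y\sim x,\,y\in Q}g_y\Big(\frac{D_y}d+U_y\Big)\le U_x+\chi\Big(\frac{D_x}d+U_x\Big)\le3\chi f_x .$$
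So the nonnegative matrix $(\mathbf A_{QQ}\mathbf G)^2$ maps the positive vector $f$ to a vector bounded by $3\chi f$, and its spectral radius is at most $3\chi$. Because $\mathbf A_{QQ}\mathbf G$ is similar to $\mathbf G^{1/2}\mathbf A_{QQ}\mathbf G^{1/2}$,
$$\|\mathbf E\|\le s^{-1/2}+\sqrt{3\chi}=O(s^{-3/8}).\tag{6}$$

Let $\mathbf B=\mathbf G^{1/2}\mathbf A_{QP}$ and fix $x\in P$. We have $U_x\le2\chi$ and $D_x^R\le s$, and every neighbor of $x$ outside $R$ lies in $Q$. Hence $x$ has $d+O(s)$ neighbors in $Q$. For $y\in Q$, both $g_y$ and $J_{yy}g_y=1/(d-D_y)$ are within $b_y$ of $1/d$. The $(x,x)$ entries of $\mathbf B^\top\mathbf B$ and $\mathbf B^\top\mathbf J\mathbf B$ are therefore $1+O(s/d+\chi)$.

In either matrix, the absolute off-diagonal entries of row $x$ sum to at most
$$\sum_{y\sim x,\,y\in Q}g_y(D_y^R-1)\le2s\chi\sum_{\substack{y\sim x,\ y\in Q\\ D_y^R\ge2}}g_yf_y\le2s\chi\Big(\frac{2Z_x}d+2U_x\Big)\le12s^{-1/2}.$$
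Here we used $g_yf_y\le2/d$ when $D_y\le d/2$, and $g_yf_y\le2b_y$ otherwise. Both matrices are thus $\mathbf I+O(s^{-1/2})$ in operator norm. By (6), $\|(\mathbf J+\mathbf E)^{-1}-\mathbf J\|=O(s^{-3/8})$. For large $d_*$ we conclude that
$$\|\mathbf B^\top(\mathbf J+\mathbf E)^{-1}\mathbf B-\mathbf I\|\le\xi .\tag{7}$$

Let $\mathbf L'$ and $\mathbf H'$ be the restrictions of $\mathbf L$ and $\mathbf H_d$ to $P\cup Q$. By Sylvester's law of inertia, the number of positive eigenvalues of $\mathbf L'-t\mathbf I$ is that of its $QQ$ block plus that of the Schur complement
$$\mathbf L_{PP}-t\mathbf I+\mathbf B^\top(\mathbf J+\mathbf E)^{-1}\mathbf B .$$
By (6), the first number is $\#\{y\in Q:D_y>d\}$. This is also the number of entries of the diagonal matrix $\mathbf H'_{QQ}$ that exceed $t\pm\xi$. By (7), the Schur complement is within $\xi$ of $\mathbf H'_{PP}-t\mathbf I$. Since $\mathbf H'_{PQ}=0$,
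$$N_{\mathbf H'}(t+\xi)\le N_{\mathbf L'}(t)\le N_{\mathbf H'}(t-\xi).$$
By Cauchy interlacing, restoring the rows and columns in $X_d$ raises each count by a number between $0$ and $|X_d|$. This proves (4).

**Step 3: from counts to ordered eigenvalues.** Let $D_{(i)}=d$. If $X_d=\emptyset$ and $\|\mathbf A_d\|\le\sqrt s-3$, then
$$-\lambda_1^{\mathbf A_d}\le\lambda_i^{\mathbf H_d}-d-1\le-\lambda_n^{\mathbf A_d}\qquad\text{and}\qquad|\lambda_i^{\mathbf L}-\lambda_i^{\mathbf H_d}|\le\xi .\tag{8}$$
The first statement is Weyl's inequality. It places $\lambda_i^{\mathbf H_d}\pm\xi$ inside the range of (4), which gives the second. By (3), for every fixed $\epsilon>0$, all the sets $X_d$ with $n^\epsilon\le d\le\sqrt n$ are empty with overwhelming probability.

Without any condition on $X_d$, the bound $\operatorname{rank}\mathbf A_d\le2e_d$ and (4) give
$$\begin{aligned}N_{\mathbf D}(d)-N_{\mathbf L}(d+2+\xi)&\ge n_{d+1}-2e_d-|X_d|,\\ N_{\mathbf L}(d-2\xi)-N_{\mathbf D}(d-1)&\ge n_{d-1}-2e_d-|X_d| .\end{aligned}\tag{9}$$
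Let $\mathcal E_d$ be the event that both left-hand sides are nonnegative. The equality $D_{(i)}=d$ means that $N_{\mathbf D}(d)<i\le N_{\mathbf D}(d-1)$. Hence
$$|\Delta_i|\le1+2\xi\qquad\text{on }\mathcal E_d\text{, whenever }D_{(i)}=d.\tag{10}$$

**Step 4: small degrees.** Let $d_*\le d\le n^{\epsilon_0}$. Proposition 3 gives $\mathbb En_{d\pm1}\ge cnd^{-\beta}$ and $\mathbb Ee_d\le Cs^2nd^{2-2\beta}$. Also $s^2d^{2-\beta}\le d^{-\gamma/2}$. By (3), for large $d_*$ both left-hand sides of (9) have expectation at least $cnd^{-\beta}\ge cn^{3/4}$.

Adding an edge changes two degrees and perturbs $\mathbf L$ by rank one, so it changes these left-hand sides by at most $3$. The edge probabilities sum to $O(n)$. Proposition 1 then shows that
$$\mathcal E_d\text{ holds for all }d_*\le d\le n^{\epsilon_0}\text{, with overwhelming probability.}\tag{11}$$
On $\mathcal E_{d_*}$ we also have $0\le\lambda_i^{\mathbf L}\le d_*+3$ whenever $D_{(i)}\le d_*$. With (10), this proves (i) for all $i$ with $D_{(i)}\le n^{\epsilon_0}$.

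**Step 5: large degrees.** Let $n^{\epsilon_0}\le d\le\sqrt n$. By (A-3), the expected number of trees with $m$ edges in $\mathcal N_d$ is at most $C_mn(sd^{-\gamma})^m$. Choose a large constant $m$ depending on $\tau$. With probability $1-o(n^{-\tau})$, every component of each of these networks has at most $m$ vertices, so that $\|\mathbf A_d\|\le m$. Now (8) completes the proof of (i).

**Step 6: part (ii).** Let $h=w_{\lceil n^{1-\epsilon}\rceil}$, which is at least a positive power of $n$. Put $u_x=w_x+h$ and $\mathbf U=\operatorname{diag}(u_x)$. We claim that, with probability at least $1-Cn\exp(-c\sqrt h)$, for all $x$,
$$|D_x-w_x|\le h^{-1/4}u_x,\qquad D_x\le2w_x+\sqrt h,\qquad\sum_{y\sim x}\frac{2w_y+\sqrt h}{u_y}\le Ch^{-\gamma/2}u_x .$$
All three follow from Proposition 1. For the last one, the summands are at most $2$ and the mean is $O(h^{-\gamma/2}w_x)$, because
$$\sum_yw_y^2/u_y\le h^{-\gamma/2}\sum_yw_y^{1+\gamma/2}=O(nh^{-\gamma/2}).$$
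On this event,
$$\big((\mathbf A\mathbf U^{-1})^2u\big)_x=\sum_{y\sim x}D_y/u_y\le Ch^{-\gamma/2}u_x .$$
As in Step 2, it follows that $\|\mathbf U^{-1/2}\mathbf A\mathbf U^{-1/2}\|\le Ch^{-\gamma/4}$. Thus $\mathbf L$ lies between the matrices $\operatorname{diag}(w_x)\pm Ch^{-\gamma/4}\mathbf U$ in the positive semidefinite order, and $|\lambda_i^{\mathbf L}-w_i|\le Ch^{-\gamma/4}(w_i+h)$ for all $i$. Finally, $w_i\ge h$ for $i\le n^{1-\epsilon}$. □

### 2.4 Proof of Theorem 2

We keep the notation above, and take $\eta$ as small as needed. From the Appendix we use $\nu(j)=\mathbb En_j$, the function $\theta^+=\max\{\theta,-a/2\}$, and the levels $\ell_r\asymp n^{a(r)}$, which approximate the degree of rank $n^r$.

**Step 1: counting resonant copies.** Put $\Lambda_d=\sum_{|j-d|\le2s}\nu(j)$. Let $n^\epsilon\le d\le2w_M$, and let $F$ be any fixed graph with $v$ vertices and $e$ edges. By Proposition 2(a), vertices of weight above $2d$ contribute negligibly to the first bound in (A-3). Hence, for every $\tau$,
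$$\mathbb E\,\#\{\text{copies of }F\text{ with all vertices in }R\}\le C(d^2/n)^e\Lambda_d^v+O(n^{-\tau}).\tag{12}$$
For fixed $r<1$, Proposition 4(a) gives
$$\max_{\ell_r\le d\le 2w_M}\Lambda_d\le n^{\theta^+(r)+\eta+o(1)},\qquad\sum_{\ell_r\le d\le2w_M}\Lambda_d\le n^{r+\eta+o(1)}.\tag{13}$$

Let $F$ have at least one edge, and let $\Psi_F^+$ be $\Psi_F$ with $\theta^+$ in place of $\theta$. We always have $r\le1-(\beta-1)a(r)$. So if $\theta(r)\le-a(r)/2$, then $r\le a(r)/2$ and $\Psi_F(r)\le\Psi_F^+(r)<0$. Consequently,
$$\Psi_F(r)<0\ \Rightarrow\ \Psi_F^+(r)<0,\qquad\quad\Psi_F(r)>0\ \Rightarrow\ \theta(r)>-a(r)/2 .\tag{14}$$

*Claim. If $0<r'<1$ and $\Psi_F<0$ on $[0,r']$, then for small $\eta$, with high probability, no $\mathcal N_d$ with $\ell_{r'}\le d\le2w_M$ contains $F$.*

To prove this, divide $[0,r']$ into finitely many intervals $[r,r+\zeta]$. Sum (12) over $\ell_{r+\zeta}\le d\le\ell_r$, with upper limit $2w_M$ when $r=0$. By (13), the sum is at most $n^{\Psi_F^+(r)+O(\zeta+\eta)+o(1)}+o(1)$. By (14) and compactness, the exponent is negative for small $\zeta$ and $\eta$. The claim follows.

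**Step 2: the upper bound at large degrees.** If $\kappa<\kappa^*$, apply the claim to $F_0$ with $r'\in(\kappa,\kappa^*)$. By Proposition 4(d), $D_{(k)}\ge\ell_{r'}$ with high probability. Then (8), with $\mathbf A_d=0$, gives $\max_{i\le k}|\Delta_i|\le n^{-c}$.

Now let $\kappa\ge\kappa^*$, so that $F_0\in\overline{\mathcal F}(\kappa)$ and $\rho^\pm(\overline{\mathcal F}(\kappa))\ge1$. Put
$$r^\sharp=\max\{r\le\kappa:\theta(r)\le0\}<1,\qquad m=\lfloor1/(1-2\alpha)\rfloor+1 .$$
Consider the finitely many connected graphs $F\notin\overline{\mathcal F}(\kappa)$ with between $2$ and $m$ edges. They include all connected graphs with exactly $m$ edges. Each satisfies $\Psi_F<0$ on $[0,r^\sharp]$, and hence on $[0,r']$ for a common $r'\in(r^\sharp,1)$.

By the claim, with high probability every nontrivial component of every $\mathcal N_d$ with $\ell_{r'}\le d\le 2w_M$ belongs to $\overline{\mathcal F}(\kappa)$. Then (8) gives the upper bound for all $i$ with $D_{(i)}\ge\ell_{r'}$. If $r'>\kappa$, these include all $i\le k$, by Proposition 4(d).

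**Step 3: the upper bound at the remaining degrees.** Suppose that $r'\le\kappa$, so that $\theta(r')>0$. Cover the integers $n^{\epsilon_0}\le d\le\ell_{r'}$ by finitely many intervals $[\ell_{r+\zeta},\ell_r]$ with $r\ge r'$, $a(r)\ge\epsilon_0$ and $r+\zeta<1$. On such an interval, Proposition 4(b) gives $n_{d\pm1}\ge n^{\theta(r)-o(1)}$ with overwhelming probability.

A $q$-tuple of edges spans a graph with $e\le q$ edges and at most $2e$ vertices. So (12) and (13) give
$$\mathbb Ee_d^q\le n^{q\vartheta+o(1)},\qquad\vartheta=\max\{0,\;2\theta(r+\zeta)+2\eta+2a(r)-1\}.$$
We have $\theta(r)\ge\theta(r')>0$ and $\theta(r)+2a(r)-1\le-(\beta-2)\epsilon_0$. Hence $\vartheta<\theta(r)$ for small $\zeta$ and $\eta$. Markov's inequality with large $q$ gives $2e_d\le n_{d\pm1}$ with overwhelming probability. The sets $X_d$ are empty in this range, so (9) and (11) show that $\mathcal E_d$ holds for all $d_*\le d\le\ell_{r'}$.

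For each fixed large $d$, Propositions 1 and 3(b) give $n_d\ge cnd^{-\beta}\ge k$ with high probability. Thus $D_{(k)}\to\infty$ in probability. Now (10) gives $|\Delta_i|\le1+\epsilon$ for all remaining $i\le k$, which proves the upper bound.

**Step 4: existence of resonant copies.** If $\mathcal F(\kappa)$ is empty, the lower bound follows from $\Delta_1\to0$ in probability, which is contained in Step 2. Otherwise fix $F\in\mathcal F(\kappa)$. Choose $r\in(0,\kappa)$ with $\Psi_F(r)>0$ and
$$\theta(r)<0\quad\text{if }F\ne F_0,\qquad\quad2\theta(r)+2a(r)-1<0\quad\text{if }F=F_0 .\tag{15}$$
In the first case this is possible by continuity. In the second, any $r$ slightly above $\kappa^*$ works, because $2\theta+2a-1\le\Psi_{F_0}-a/2$.

Write $a,\theta,\Psi$ for the values at $r$, and put $\pi=1-2a$. By (14), $\theta>-a/2$. Let $I$ be the set of integers in $[\ell_r-n^{r-\theta}/\log n,\ \ell_r]$. Since $a/2\le r-\theta\le a$, we have $|I|=n^{r-\theta+o(1)}$, and $d\asymp n^a$ on $I$.

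By Proposition 4(c), $I\subset[\ell_{r'},\ell_r]$ for every fixed $r'\in(r,1)$ and large $n$. Use Proposition 4(a), letting $r'\downarrow r$, together with Proposition 4(b) and the sets $S_d$ defined there. Uniformly in $d\in I$, we obtain
$$\sum_{x\in S_d}\mathbb P(D_x=d)=n^{\theta+o(1)},\qquad\Lambda_d\le n^{\theta+\eta+o(1)}.\tag{16}$$
The sum has at least $n^c$ terms, and by Proposition 2(c) they agree up to factors $n^{o(1)}$.

Let $\mathcal Z$ count the pairs formed by a level $d\in I$ and a copy of $F$ inside $S_d$ whose vertices all have degree exactly $d$. To compute its moments, take boundedly many distinct vertices $x_j\in S_{d_j}$, with $d_j\in I$, and condition on the edges among them. Their degrees become independent, and the relevant means and target values shift by $O(1)$. By Proposition 2(c), the conditional probability that $D_{x_j}=d_j$ for all $j$ is, uniformly,
$$(1+o(1))\prod_j\mathbb P(D_{x_j}=d_j).$$

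Edge probabilities within $S_d$ are of order $n^{-\pi}$, so $\mathbb E\mathcal Z=n^{\Psi+o(1)}$. Vertex-disjoint copies contribute at most $(1+o(1))(\mathbb E\mathcal Z)^2$ to $\mathbb E\mathcal Z^2$. Copies that share $v'\ge1$ vertices and $e'$ edges have the same level. They contribute at most $n^{2\Psi-\Psi'+o(1)}$, where
$$\Psi'=r+(v'-1)\theta-e'\pi .$$
If $F\ne F_0$, then $\theta<0$ and so $\Psi'\ge\Psi>0$. If $F=F_0$, then $\Psi'\in\{r,\Psi\}$, which is again positive. By Chebyshev's inequality, $\mathcal Z\ge n^{\Psi-o(1)}$ with high probability.

**Step 5: isolating a copy.** Call a pair counted by $\mathcal Z$ *spoiled* if $\mathcal N_d$ has an edge outside the copy, or if $F\ne F_0$ and $R$ has a vertex outside the copy. Apply (12) and (16) to $F$ with one further vertex or edge. The expected number of spoiled pairs is at most $n^{\Psi+\psi+(v+2)\eta+o(1)}+o(1)$, where
$$\psi=\max\{\theta,-\pi\}\quad\text{if }F\ne F_0,\qquad\quad\psi=\max\{\theta-\pi,\,2\theta-\pi\}\quad\text{if }F=F_0 .$$
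By (15), $\psi<0$. For small $\eta$, an unspoiled pair therefore exists with high probability. Let $d$ be its level.

If $F\ne F_0$, the spectrum of $\mathbf H_d$ consists of the numbers $d+1-\mu$, with $\mu$ an adjacency eigenvalue of $F$, and the numbers $D_x+1$ with $|D_x-d|>s$. The former occupy exactly the ranks $i$ with $D_{(i)}=d$.

If $F=F_0$, the spectrum of $\mathbf H_d$ is obtained from that of $\mathbf D+\mathbf I$ by replacing two values $d+1$ with $d+2$ and $d$. All the eigenvalues are integers, so these two occur at the first and last ranks with $D_{(i)}=d$.

In both cases the ranks concerned are at most $k$ with high probability. This follows from Markov's inequality and Proposition 4(a), applied at some $r'\in(r,\kappa)$. By (8), for every adjacency eigenvalue $\mu$ of $F$ there is then an $i\le k$ with $\Delta_i=-\mu+o(1)$. Maximizing over the finite family $\mathcal F(\kappa)$ gives the lower bound. □

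## 3 Illustration

We evaluate Theorem 2 for $\kappa=1$, for instance with $k=\lfloor n/\log n\rfloor$. Let $F$ be connected, with $v$ vertices and $e\ge2$ edges.

If $\alpha<1/\beta$, the zero of $\theta$ is $\alpha/2$ and $\Psi_F$ increases up to that point. Thus $F\in\mathcal F(1)$ exactly when
$$e<\frac{\alpha}{2(1-2\alpha)}.$$
If $\alpha>1/\beta$, the zero of $\theta$ is $1/\beta$. The function $\Psi_F$ increases up to $1-\alpha(\beta-1)$ and is linear from there to $1/\beta$. Thus $F\in\mathcal F(1)$ exactly when
$$e<\frac1{\beta-2}\qquad\text{or}\qquad v(\alpha\beta-1)+e(1-2\alpha)<\alpha .$$
Weak inequalities describe $\overline{\mathcal F}(1)$. At $\alpha=1/\beta$, the condition for $\overline{\mathcal F}(1)$ is $e\le1/(\beta-2)$.

For $\beta>5/2$ none of these conditions can hold, so only the single edge remains. For every $\alpha$ allowed by (2), we then have, in probability,
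$$\min_{i\le k}\big(\lambda_i^{\mathbf L}-D_{(i)}\big)\to0,\qquad\max_{i\le k}\big(\lambda_i^{\mathbf L}-D_{(i)}\big)\to2 .$$
Table 1 shows how the interval widens for heavier tails.

**Table 1:** THRESHOLDS AND LIMITS OF $\lambda_i^{\mathbf L}-D_{(i)}$ FOR $\alpha=0.45$.

| $\beta$ | $\kappa^*$ | Connected graphs in $\mathcal F(1)$ | Limit of minimum | Limit of maximum |
|---|---|---|---|---|
| 2.7 | 7/24 | one edge | $0$ | $2$ |
| 2.4 | 0.18 | one or two edges | $1-\sqrt2$ | $1+\sqrt2$ |
| 2.3 | 0.1625 | one to three edges | $-1$ | $1+\sqrt3$ |

In the last row the minimum comes from triangles and the maximum from stars, so the interval is not symmetric about one. When $1/\beta<\alpha<1/2$, the family contains every star with fewer than $1/(\beta-2)$ edges. Hence no constant in Theorem 1(i) is valid for all parameters satisfying (2).

## 4 Conclusions

Under (2), the ordered degrees determine the entire spectrum of the concentration matrix up to a bounded error, with high probability. Among the top $n^{\kappa+o(1)}=o(n)$ eigenvalues, the worst error is governed by small connected groups of vertices of equal degree, which first appear at rank $n^{\kappa^*+o(1)}$. The results concern the population matrix and do not address estimation from a sample. We have not determined the limits at the exceptional parameters where the two bounds of Theorem 2 differ, nor the best constant at ranks proportional to $n$.

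## A Auxiliary Results

**Proposition 1.** *(See Freedman, 1975; McDiarmid, 1998.) Let $f$ be a function of independent Bernoulli variables with means $p_j$. Suppose that changing the $j$-th variable changes $f$ by at most $c_j\le b$. Then, for $u>0$,*
$$\mathbb P(|f-\mathbb Ef|\ge u)\le2\exp\Big(-\frac{u^2}{2\sum_jc_j^2p_j+2bu/3}\Big).$$

**Proposition 2.** (POINT PROBABILITIES) *Let $T$ be a sum of independent Bernoulli variables whose means are at most $p_*=w_M^2/W$. Let $\mu=\mathbb ET>0$ and let $j\ge0$ be an integer.*

*(a) $\mathbb P(T=j)\le C(1+\mu)^{-1/2}\exp(-c(\sqrt j-\sqrt\mu)^2)$.*

*(b) If $\mu\ge C$ and $|j-\mu|\le4\sqrt\mu$, then $\mathbb P(T=j)\ge c\mu^{-1/2}$.*

*(c) For fixed $\epsilon>0$, uniformly in $\mu\ge n^\epsilon$ and $|j-\mu|\le\sqrt\mu\log^2n$,*
$$\mathbb P(T=j)=(1+o(1))\,\mu^{-1/2}\varphi\big((j-\mu)/\sqrt\mu\big),$$
*where $\varphi$ is the standard normal density.*

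*Proof.* We use the local limit theorem for sums of independent Bernoulli variables (see Pitman, 1997). If such a sum has mean $\mu$ and variance $\varsigma^2>0$, then
$$\sup_j\big|\varsigma\,\mathbb P(T=j)-\varphi((j-\mu)/\varsigma)\big|\le C/\varsigma$$
with an absolute constant $C$. This gives (b), since $\varsigma^2=(1+o(1))\mu$.

The case $j=0$ of (a) is immediate. For $j\ge1$ put $z=j/\mu$. Let $T'$ be the sum obtained by replacing each mean $p$ with $pz/(1+p(z-1))$. Then
$$\mathbb P(T=j)=\Big[z^{-j}\prod_p(1+p(z-1))\Big]\,\mathbb P(T'=j).$$
The bracket is at most $\exp(j-\mu-j\log z)\le\exp(-(\sqrt j-\sqrt\mu)^2)$. If $z\in[1/2,2]$, then $\operatorname{Var}T'\ge c\mu$, so $\mathbb P(T'=j)\le C(1+\mu)^{-1/2}$. Otherwise $(\sqrt j-\sqrt\mu)^2\ge c\mu$, and the exponential supplies that factor. This proves (a).

In the range of (c), the logarithm of the bracket is
$$j-\mu-j\log z+O(p_*\mu(z-1)^2)=-\frac{(j-\mu)^2}{2\mu}+o(1).$$
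Also $\mathbb ET'=j+O(p_*|j-\mu|)=j+o(\sqrt\mu)$ and $\operatorname{Var}T'=(1+o(1))\mu$. The local limit theorem for $T'$ proves (c). □

The definition of the weights gives, for $w_n\le u\le u'\le w_M$,
$$\#\{x:u\le w_x\le u'\}=nc_0^{\beta-1}\big(u^{1-\beta}-(u')^{1-\beta}\big)+O(1).\tag{A-1}$$
Put $\nu_m(d)=\sum_xw_x^m\,\mathbb P(D_x=d)$ and $\nu=\nu_0$. A *copy* of a graph $F$ is an injective map from its vertices to those of $\mathcal N$ that sends edges to edges. Recall that $\gamma=\min\{\beta-2,1/2\}$ and $\epsilon_0=\min\{\alpha/2,1/(4\beta)\}$.

**Proposition 3.** (SUBGRAPHS WITH PRESCRIBED DEGREES)

*(a) For fixed $m\ge0$ and all $d\ge0$,*
$$\nu_m(d)\le C(d+1)^m\big[n(d+1)^{-\beta}+(d+1)^{-1/2}\big]\quad\text{and}\quad\nu_m(d)\le Cn(d+1)^{m-2-\gamma}.\tag{A-2}$$

*(b) If $C\le d\le2n^{\epsilon_0}$, then $\nu(d)\ge cnd^{-\beta}$.*

*(c) Let $F$ be a fixed graph with $v$ vertices, $e$ edges and degrees $\delta_u\ge0$. Given integers $d_u\ge1$, the expected number of copies of $F$ in which the image of each $u$ has degree $d_u$ in $\mathcal N$ is at most*
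$$C_F\,n^{-e}\prod_u\sum_{|j-d_u|<v}\nu_{\delta_u}(j)\;\le\;C'_F\,n^{v-e}\prod_ud_u^{\delta_u-2-\gamma}.\tag{A-3}$$

*Proof.* (a) By (A-1), at most $C(1+nj^{1-2\beta})$ weights lie in $[(j-1)^2,j^2)$. Proposition 2(a) gives
$$\nu_m(d)\le C\sum_{j\ge1}(1+nj^{1-2\beta})\,j^{2m-1}\exp(-c(j-\sqrt d)^2),$$
which yields the first bound. For $d\le\sqrt n$ the second follows, because $(d+1)^{-1/2}\le Cn(d+1)^{-5/2}$. For $d>\sqrt n$, Proposition 2(a) gives the stronger bound $Cnd^m\exp(-cd)$.

(b) At least $cnd^{1/2-\beta}$ weights lie in $[d-\sqrt d,d]$. Apply Proposition 2(b) to each of these vertices.

(c) Fix the images $x_u$, and let $D'_u$ count the neighbors of $x_u$ outside the image. These counts are independent of one another and of the edges inside the image. Since $0\le D_{x_u}-D'_u<v$, a copy with the prescribed degrees requires $d_u-v<D'_u\le d_u$ for every $u$. That event has probability at most $\mathbb P(|D_{x_u}-d_u|<v)$. The required edges are present with probability $W^{-e}\prod_uw_{x_u}^{\delta_u}$. Summing over the images gives the first bound, and (A-2) gives the second. □

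Finally, let $\hat r=1-\alpha(\beta-1/2)$ and $\theta^+(r)=\max\{\theta(r),-a(r)/2\}$. For $r\in[0,1)$ define
$$\ell_r=w_{\lceil n^r\rceil}+\sqrt{2(\hat r-r)_+\,w_M\log n}.$$
The levels $\ell_r$ are nonincreasing in $r$, and $\ell_r\asymp n^{a(r)}$. From the definitions,
$$\theta(r)=1-\beta a(r)-(\hat r-r)_+ .\tag{A-4}$$
For $r\le\hat r$ we have $a(r)=\alpha$ and $\theta(r)=r-\alpha/2$. For $r>\hat r$ we have $\theta(r)<r-a(r)/2$.

**Proposition 4.** (DEGREES NEAR A GIVEN RANK) *Fix $r\in[0,1)$ and $\epsilon>0$.*

*(a) Over the integers $d\ge\ell_r-\sqrt{\ell_r}$, we have $\max_d\nu(d)\le n^{\theta^+(r)+o(1)}$ and $\sum_d\nu(d)\le n^{r+o(1)}$.*

*(b) Suppose that $\theta(r)>-a(r)/2$ and $n^\epsilon\le d\le\ell_r+1$. Let $d'=\min\{d,w_M\}$ and $S_d=\{x:d'-\sqrt{d'}\le w_x\le d'\}$. Then, uniformly in $d$,*
$$|S_d|\ge n^c,\qquad\sum_{x\in S_d}\mathbb P(D_x=d)\ge n^{\theta(r)-o(1)}.$$
*If $\theta(r)>0$, then also $n_d\ge n^{\theta(r)-o(1)}$ with overwhelming probability.*

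*(c) For fixed $r'\in(r,1)$, we have $\ell_r-\ell_{r'}\ge cn^{r-\theta(r)}$.*

*(d) If $1\le k\le n^{r-\epsilon}$, then $D_{(k)}\ge\ell_r$ with overwhelming probability.*

*Proof.* (a) Suppose first that $r\ge\hat r$. The bound on the maximum follows from (A-2) and (A-4). By Proposition 1, vertices of weight below $\ell_r-\sqrt{\ell_r}\log n$ contribute $o(1)$ to the sum. By (A-1), the number of other vertices is at most
$$n^r+C\big(1+n\ell_r^{1/2-\beta}\log n\big)\le n^{r+o(1)}.$$

If $r<\hat r$, then $w_{\lceil n^r\rceil}=w_M-O(w_Mn^r/i_0)=w_M-o(\sqrt{w_M})$. Pairs $(x,d)$ with $d-w_x>\sqrt{w_M}\log n$ contribute less than any fixed power of $n$. The other pairs involve at most $n^{\hat r+o(1)}$ vertices and $n^{\alpha/2+o(1)}$ values of $d$. For each of them, Proposition 2(c) gives $\mathbb P(D_x=d)\le n^{-\alpha/2-(\hat r-r)+o(1)}$. Both bounds follow.

(b) By (A-1), $|S_d|\asymp nd^{1/2-\beta}\ge cn^{\theta(r)+a(r)/2}$. Let $x\in S_d$, let $T$ be as in Proposition 2 with mean $w_x+O(\sqrt d)$, and let $j=d+O(\sqrt d)$. Proposition 2(c) gives
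$$\mathbb P(T=j)\ge d^{-1/2}n^{-(\hat r-r)_+-o(1)}.\tag{A-5}$$
Summing over $S_d$ and using (A-4) proves the bound on the sum.

For the last assertion we separate the edges inside $S_d$ from the rest, a device also used by Campbell, Luh, and O'Rourke (2026). A vertex of $S_d$ has on average at most $|S_d|d^2/W=o(\sqrt d)$ neighbors in $S_d$. With overwhelming probability, none has more than $\sqrt d$. Condition on any such configuration of the edges inside $S_d$. The degrees of the vertices of $S_d$ are now independent. By (A-5), for each integer $j\in[d,d+\sqrt d]$, the conditional expected number of them equal to $j$ is at least $n^{\theta(r)-o(1)}$. Proposition 1, with $j=d$, proves the assertion.

(c) If $r\ge\hat r$, then
$$\ell_r-\ell_{r'}\ge w_{\lceil n^r\rceil}-w_{2\lceil n^r\rceil}\asymp\frac{n^{r+a(r)}}{n^r+i_0}\asymp n^{r-\theta(r)}.$$
If $r<\hat r$, the square-root terms differ by at least $c\sqrt{w_M\log n}$, and $r-\theta(r)=\alpha/2$.

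(d) The hypothesis forces $r>0$. If $r\le\hat r$, use the conditioning in (b) with $d=\lceil\ell_r\rceil$. The number of vertices of $S_d$ with degree in $[d,d+\sqrt d]$ is then a sum of independent indicators. Its mean is at least $n^{\theta(r)+\alpha/2-o(1)}=n^{r-o(1)}$, so it exceeds $k$ with overwhelming probability.

If $r>\hat r$, choose $r''$ with $\max\{\hat r,r-\epsilon\}<r''<r$. Every $x\le k$ has $w_x\ge\ell_{r''}$. By (c) and $r''-\theta(r'')>a(r'')/2$, we have $\ell_{r''}-\ell_r\ge n^c\sqrt{\ell_{r''}}$. Proposition 1 shows that, with overwhelming probability, $D_x\ge\ell_r$ for all $x\le k$. □
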